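# Minimax Limits of Quantile Distributional Reinforcement Learning: Sharp Horizon Dependence and a Cube-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how accurately the $m$-quantile fixed point $\eta_m$ of distributional policy evaluation can be estimated from $n$ samples per state–action pair. Cheng, Peng and Zhang bound the $W_\infty$ error by $\widetilde O(Hc^{-1}\sqrt{m/n})$, where $H$ is the effective horizon and $c\lesssim 1/H$ is a margin at the target quantiles. We determine minimax rates over the models with margin $c$ at resolution $m$. For small errors, their bound is optimal jointly in $m$, $n$, $H$ and $c$, even if only the mean of $\eta_m$ is required. In the best-conditioned case this mean needs $mH^4/\varepsilon^2$ samples, although $H^3/\varepsilon^2$ samples suffice for the entire return distribution. Uniformly over $m$, root-$n$ estimation is impossible. The minimax rate for the mean and in $W_1$ is $H(c^2n)^{-1/3}$ up to logarithmic factors, and a new trimmed estimator attains it. Finally, the worst-case semiparametric efficiency bound for the mean is of exact order $mH^2/c^2$, so it grows with the number of quantiles.

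## 1 Introduction

Distributional reinforcement learning describes a policy by the law of its discounted return [2, 3]. A standard way to store this law is to keep $m$ of its quantiles [8]. The object being learned is then the fixed point $\eta_m$ of a quantile-projected Bellman operator, which approximates the return distribution $\eta^\pi$.

The statistical cost of learning $\eta^\pi$ is well understood. With $H=(1-\gamma)^{-1}$, about $H^3/\varepsilon^2$ samples per state–action pair are needed for the expected return [1], and as many suffice for the whole distribution in $W_1$ [10, 12]. For $\eta_m$, Cheng, Peng and Zhang [6] obtain a $W_\infty$ error of order $\sqrt{m/n}$, up to logarithms. Their proof gives the constant $H/c$, where $c\lesssim1/H$ measures how fast the Bellman target's distribution function moves away from each quantile level. At best, this means $mH^4/\varepsilon^2$ samples. They also show, for each fixed model, that the efficiency bound for a smooth functional of $\eta_m$ converges to that for $\eta^\pi$ as $m\to\infty$.

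Both extra factors look removable. The factor $m$ comes from the outermost atoms, each of which has weight only $1/m$ in the mean. The factor $H$ comes from a contraction argument, and for expected returns the same loss is repaired by the law of total variance. We show that under the margin condition neither factor can be removed, and we identify the improvement that remains possible.

### 1.1 Our Contributions

We work with the tabular models whose margin at resolution $m$ is at least $c$. Logarithmic factors are suppressed in this summary.

We first prove in Theorem 3.1 that every estimator of the means of $\eta_m$ has worst-case error at least of order
$$\min\Big\{\frac Hc\sqrt{\frac mn},\ \frac Hm\Big\}.$$
For $c^2n\ge m^3$, the bound of [6] is therefore minimax optimal for the mean and for every Wasserstein distance. The hard models have two actions and known Lipschitz reward densities.

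We next show in Theorem 3.2 that a slightly trimmed fixed point estimator has $W_1$ error $H(c^2n)^{-1/3}$ for every $m$. By the lower bound, no smaller resolution-free rate exists. At $c\asymp1/H$ this rate is $H^{5/3}n^{-1/3}$, compared with $H^{3/2}n^{-1/2}$ for the return distribution. For fixed $\gamma$ and $c$, Corollary 3.1 gives the minimax error at every resolution:
$$n^{-1/2}+\min\{\sqrt{m/n},\,1/m\}.$$
Thus estimation is hardest at $m\asymp n^{1/3}$ and becomes easier beyond that point.

Finally, Theorem 3.3 shows that the largest efficiency bound for the mean of $\eta_m$ is of order $mH^2/c^2\gtrsim mH^4$. The bound for the mean of $\eta^\pi$ never exceeds $2H^3$. Hence the preservation of efficiency in [6] has no version that is uniform over the margin class.

On the technical side, we view quantile projection as the rounding of a counting function. One construction makes a rarely revisited state act on its lowest atom as if it were absorbing, which produces the factor $H$. A second uses rounding to pass the displacement of that atom to a constant fraction of all atoms, in $O(\log\log m)$ stages that preserve the margin. The upper bound rests on a complementary fact: a discrepancy of an integer number of ranks does not grow under projected Bellman updates.

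### 1.2 Related Works

**Estimation of quantile fixed points.** Besides [6], the closest work is that of Cheng and Zhang [7]. For each fixed regular model, they prove root-$n$ bounds in $W_1$ and $W_2$ that are free of $m$, with model-dependent constants. For $p>2$ they construct a model whose local minimax constant in $W_p$ grows like $m^{1/2-1/p}$, up to logarithms and along a subsequence. Placing the lowest quantile in a region of small density, as we also do, is an idea from that construction. Their lower bound does not grow with $m$ for $p\le2$ and does not track the horizon. Our hard models vary with $m$ and $n$, so there is no conflict with their upper bounds. Our results show that the constants in those bounds cannot be controlled by the horizon and the margin at resolution $m$.

For quantile temporal-difference learning, Cheng et al. [4] obtain the order $Hc^{-1}\sqrt{m/n}$ after a burn-in, and [5] matches the rates of [7] with rank-dependent step sizes. Rowland et al. [11] bound the $W_1$ distance between $\eta_m$ and $\eta^\pi$ by $H^2/(2m)$.

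**Minimax policy evaluation.** The total-variance argument giving $H^3$ is due to Azar, Munos and Kappen [1]. Distributional versions appear in [10, 12], and Zhang et al. [14] analyze the unprojected plug-in estimator. Our comparison of fixed points allows a horizontal and a vertical discrepancy at once. It is a discrete relative of the Lévy distance used for quantile functionals in robust statistics [9].

Section 2 fixes the setting, and Section 3 states the results. Section 4 derives them from five lemmas, which are proved in the appendices. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Problem Setup

A *model* is a finite Markov decision process $\langle\mathcal S,\mathcal A,\mathcal P_R,P,\gamma\rangle$ with rewards in $[0,1]$, together with a known policy $\pi$. We take $\gamma\in[1/2,1)$ and $H=(1-\gamma)^{-1}$, so that $H\ge2$ and $\gamma^H\ge1/4$. The law of the discounted return from $s$ is $\eta^\pi(s)$, and its mean is $V^\pi(s)$.

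For each $(s,a)$, a generative model supplies $n$ independent draws of $(R,S')\sim\mathcal P_R(\cdot\mid s,a)\otimes P(\cdot\mid s,a)$. Draws for different pairs are independent. Unless stated otherwise, $C$, $\lesssim$ and $\asymp$ involve universal constants only.

### 2.2 Metrics

For $1\le p\le\infty$, let $\bar W_p(\eta,\eta')=\max_sW_p(\eta(s),\eta'(s))$. We also write $\bar W_0(\eta,\eta')$ for the largest absolute difference between the means of $\eta(s)$ and $\eta'(s)$. Then $\bar W_0\le\bar W_1\le\bar W_p\le\bar W_\infty$.

### 2.3 Bellman Operator and Quantile Projection

The measure $(\mathcal T^\pi\eta)(s)$ is the law of $R+\gamma X$, where $(R,S')$ is one transition from $s$ under $\pi$ and $X\sim\eta(S')$. Put
$$\tau_i=\frac{2i-1}{2m},\qquad t_i=\tau_i(1-\tau_i)\ge\frac1{4m},\qquad \Pi_m\nu=\frac1m\sum_{i=1}^m\delta_{F_\nu^{-1}(\tau_i)},$$
where $F_\nu^{-1}(\tau)=\inf\{x:F_\nu(x)\ge\tau\}$.

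The operator $\mathcal T^\pi$ is a $\gamma$-contraction in each $\bar W_p$ with $p\ge1$, and $\Pi_m$ is non-expansive in $\bar W_\infty$ [3]. Hence $\Pi_m\mathcal T^\pi$ has a unique fixed point $\eta_m$. Its atoms are $0\le\theta(s,1)\le\dots\le\theta(s,m)\le H$. We write $F_s$ for the distribution function of the Bellman target $(\mathcal T^\pi\eta_m)(s)$.

### 2.4 Main Assumptions

**Assumption 1 (margin $c$ at resolution $m$).** For all $s$, $i$ and $0<|u|\le H$,
$$|F_s(\theta(s,i)+u)-\tau_i|\ge c\,t_i|u|.$$

This is the inequality in [6, Lemma B.1]. It is proved there with one constant for all resolutions, but the error bound at resolution $m$ uses it only at that resolution. Taking $|u|=H$ shows that $c\le2/H$. We assume throughout that $0<c\le1/(16H)$, which includes the best possible order.

Our upper bounds need nothing more. Our lower bounds hold even under the following additional condition.

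**Assumption 2 (smoothness).** Each reward law has a density that is Lipschitz on $\mathbb R$, monotone near $0$ and near $1$, and at least a positive multiple of $x(1-x)$ on $[0,1]$. Moreover, $\theta(s,i)-\gamma\theta(s',j)\notin\{0,1\}$ for all $s,s',i,j$.

Such a model satisfies Assumptions 1, 4 and 5 of [6], and their Assumption 2 at resolution $m$ (see Appendix A.4).

Let $\mathfrak M_m$ be the class of models with discount $\gamma$ and at most $\bar S$ states that satisfy Assumption 1. The *minimax error* $\mathcal E_p(m,n)$ is the infimum of those $\varepsilon$ for which some estimator satisfies $\mathbb P[\bar W_p(\hat\eta,\eta_m)>\varepsilon]\le1/4$ throughout $\mathfrak M_m$. We set
$$N=\frac{c^2n}{\log\bar S},\qquad \lambda_m=(\log_2 2m)^{-4/H}.$$
Note that $\lambda_m\ge1/16$ unless $m$ is doubly exponential in $H$, and that always $\lambda_m\ge(\log_22m)^{-2}$.

## 3 Main Results

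### 3.1 The Trimmed Quantile Fixed Point Estimator

Let $\widehat{\mathcal T}$ be the Bellman operator built from the empirical laws of the pairs $(R,S')$. For $0\le b<1/2$, let $\Pi_m^b$ be the quantile projection at the levels
$$\tau_i^b=\tau_i+b(1-2\tau_i).$$
This amounts to discarding mass $b$ from each tail before projecting. Like $\Pi_m$, the map $\Pi_m^b$ is non-expansive in $\bar W_\infty$. We write $\hat\eta^b$ for the unique fixed point of $\Pi_m^b\widehat{\mathcal T}$ and $\hat\theta(s,i)$ for its atoms. The choice $b=0$ gives the certainty-equivalence estimator of [6], in the form used in [7].

### 3.2 Non-asymptotic Lower Bound

**Theorem 3.1.** Let $m,n\ge1$ and $\bar S\ge(2mH)^4$. For every estimator $\hat\eta$, there is a two-action model in $\mathfrak M_m$ satisfying Assumption 2 under which, with probability at least $1/2$,
$$\bar W_0(\hat\eta,\eta_m)\ge C^{-1}\lambda_mH\min\Big\{\sqrt{\frac mN},\ \frac1m\Big\}.$$
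The factor $\lambda_m$ can be omitted if $N\ge m^5$, or if $\bar W_0$ is replaced by $\bar W_\infty$. The bounds hold even when the reward laws are known.

### 3.3 Non-asymptotic Upper Bounds

**Theorem 3.2.** Suppose that Assumption 1 holds. Let $\delta\in(0,1)$ and
$$L=\log\frac{4|\mathcal S|m}{\delta},\qquad \alpha=\Big(\frac{L}{c^2n}\Big)^{1/3},\qquad b=c\min\{\alpha,1\}^2.$$
Each of the following holds with probability at least $1-\delta$.

1. $\bar W_1(\hat\eta^b,\eta_m)\le40H\alpha$.
2. If $m\le1/\alpha$, then $\bar W_\infty(\hat\eta^b,\eta_m)\le11H\sqrt{m\alpha^3}$.
3. $\bar W_\infty(\hat\eta^0,\eta_m)\le11H\sqrt{m\alpha^3}$.
4. $\bar W_1(\hat\eta^0,\eta_m)\le H^2/m+H^2\sqrt{\log(2|\mathcal S|/\delta)/(2n)}$.

Parts 1 and 2 are new. Part 3 is the bound of [6], and part 4 combines arguments from [11] and [14]. We prove these two as well, because we need them without density assumptions. At $c\asymp1/H$, parts 3 and 4 yield the resolution-free order $H^2n^{-1/3}$, which part 1 improves to $H^{5/3}n^{-1/3}$.

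### 3.4 Minimax Rates

**Corollary 3.1.**

(a) If $\bar S\ge(2mH)^4$ and $N\ge m^3$, then
$$\lambda_m\frac Hc\sqrt{\frac{m\log\bar S}{n}}\lesssim\mathcal E_0(m,n)\le\mathcal E_\infty(m,n)\lesssim\frac Hc\sqrt{\frac{m\log\bar S}{n}}.$$

(b) If $\bar S\ge(2nH)^4$ and $N\ge1$, then
$$\lambda_nH\Big(\frac{\log\bar S}{c^2n}\Big)^{1/3}\lesssim\sup_m\mathcal E_0(m,n)\le\sup_m\mathcal E_1(m,n)\lesssim H\Big(\frac{\log\bar S}{c^2n}\Big)^{1/3}.$$

(c) Let $\bar S\ge(2mH)^4$ and $n'=n/\log\bar S\ge1$, and put $\varrho=n'^{-1/2}+\min\{\sqrt{m/n'},1/m\}$. With constants depending only on $\gamma$ and $c$,
$$\lambda_m\varrho\lesssim\mathcal E_0(m,n)\le\mathcal E_1(m,n)\lesssim\varrho.$$

Apart from the factors $\lambda_m$ and $\lambda_n$, the bounds agree up to constants, including the logarithm of the number of states. In particular, for $\varepsilon\le\lambda_mH/(Cm)$, the sample complexity of the means of $\eta_m$ is $mH^2\log\bar S/(c\varepsilon)^2$, up to a constant and $\lambda_m^2$.

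The large state space is used to capture the sharp dependence on $H$ and $\log\bar S$. For fixed $\gamma$ and $c$, the exponent $1/3$ already occurs with $O(\log\log n)$ states (Remark A.1).

### 3.5 Worst-Case Efficiency

For a model satisfying Assumptions 1 and 2, let $\sigma_m^2(s)$ be the semiparametric efficiency bound for the mean of $\eta_m(s)$ given by [6, Theorem 3.3 and Corollary 3.1]. Its formula is recalled in Section 4.4. Let $\sigma^2(s)$ be the efficiency bound for $V^\pi(s)$.

**Theorem 3.3.** For every $m\ge1$,
$$\sup\sigma_m^2(s)\asymp\frac{mH^2}{c^2},\qquad\text{whereas}\qquad\sup\sigma^2(s)\le2H^3.$$
Both suprema are over all states of all models satisfying Assumptions 1 and 2.

For a fixed model, [6, Theorem 3.4] gives $\sigma_m^2(s)\to\sigma^2(s)$. In the worst case, the ratio of the two is at least of order $mH$.

## 4 Proof Outlines

### 4.1 Analysis of the Lower Bound

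In the constructions we subtract $1/2$ from rewards and $H/2$ from returns. Define
$$k_s(x)=\#\{i:\theta(s,i)\le x\},\qquad K_s=mF_s,\qquad v_i=mt_i.$$
The fixed point equation then says that $k_s$ is obtained by rounding:
$$k_s=\lfloor K_s+1/2\rfloor.\tag{1}$$

A *skeleton* is a two-action model whose rewards lie in $[-1/4,1/4]$ and are finitely supported or uniform on an interval. We use families of skeletons indexed by $\omega\in[1/3,2/3]$, in which only transition probabilities depend on $\omega$.

Call a state $s$ *$\kappa$-regular* if there is $\zeta>0$ such that, for all $\omega$ and $i$, the atom $\theta=\theta(s,i)$ satisfies
$$|K_s(\theta+u)-(i-\tfrac12)|\ge\kappa v_i|u|\qquad(0<|u|\le H)\tag{2}$$
and is of one of two types:

- **(J)** $K_s(\theta-)+\zeta\le i-\frac12\le K_s(\theta)-\zeta$.
- **(U)** The only target mass in $[\theta-\zeta,\theta+\zeta]$ comes from one shifted uniform reward, whose support contains this interval.

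The first lemma produces one atom that is hard to locate.

**Lemma 4.1.** Let $0<d\le H/(64m)$, and let $J\ge8$ be an integer with $Jd\le H/8$. There is a family of skeletons with at most $2H^2$ states, all $2c$-regular, including a $4c$-regular state $z$ with
$$\theta(z,1)=\omega d,\qquad\theta(z,i)=Jd\quad(i\ge2).$$
Only one transition law $P_\omega$ depends on $\omega$. It is affine in $\omega$ and satisfies
$$\chi^2(P_\omega\|P_{\omega'})\le I_0(\omega-\omega')^2,\qquad I_0=\frac{(32cd)^2}{mH^2}.$$

For fixed $J$, say that a state has *profile* $(d,A)$ if
$$k_s(x)=f(\lfloor x/d\rfloor)-\mathbf 1\Big\{x\in\bigcup_{j=0}^{A-1}[jd,(j+\omega)d)\Big\}.\tag{3}$$
Here $f:\mathbb Z\to\mathbb Z$ is nondecreasing and independent of $\omega$. It equals $0$ for $j<0$ and $m$ for $j\ge J+A-1$, and $f(j)-f(j-1)\le1$ for $j<J$.

The mean of such a state is affine in $\omega$ with slope $Ad/m$. The state $z$ has profile $(d,1)$. The second lemma multiplies the number of moving atoms.

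**Lemma 4.2.** Let $8\le J\le m/4$ and $0<d\le H/(64m)$. Suppose that a $4c$-regular state has profile $(d,A)$. Let $B\ge2$ be an integer with
$$AB\le J,\qquad16\,cdAB^2\le1,$$
and put $\ell=1+\lceil4ABd\rceil$. We can add at most $mH$ states, all $2c$-regular and with transitions independent of $\omega$, one of which is $4c$-regular with profile $(\gamma^\ell d,AB)$. The existing states are unchanged.

The third lemma passes from skeletons to reward densities.

**Lemma 4.3.** Consider a family of skeletons whose states are all $2c$-regular, and add a constant $t\in[0,1/16]$ to all rewards. For every sufficiently small $\rho>0$, the rewards can be replaced by densities of the kind in Assumption 2, independent of $\omega$, so that for all $\omega$ Assumption 1 holds and each atom moves by at most $H\rho^{3/4}$.

Adding $t$ to the rewards adds $Ht$ to every atom, and hence $t$ to every difference $\theta(s,i)-\gamma\theta(s',j)$. We choose $t$ so that none of the finitely many differences formed from atoms with $\omega\in\{1/3,1/2,2/3\}$ is an endpoint of the reward range. For small $\rho$, all of Assumption 2 then holds in a fixed neighborhood of these three values, also for disjoint unions of the models.

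**Proof of Theorem 3.1.** Let $0<d\le H/(64m)$. We first build a family with an output state whose mean has slope at least $\lambda_md/128$ in $\omega$. For $m<32$, Lemma 4.1 with $J=8$ suffices.

For $m\ge32$, let $J=2^\nu$ be the largest power of two not exceeding $m/4$, and start from Lemma 4.1. When the current profile has $A=2^{\nu-\mu}$ with $\mu\ge1$, apply Lemma 4.2 with $B=2^{\lceil\mu/2\rceil}$. This is allowed because $AB\le J$ and $AB^2\le2J\le m/2$. It replaces $\mu$ by $\lfloor\mu/2\rfloor$, so we reach $A=J$ after $T\le\log_2(2\log_2m)$ stages.

Since $A$ at least doubles at each stage, the lengths $\ell$ sum to at most $2T+8Jd\le2T+H$. Using $J>m/8$ and $\gamma^H\ge1/4$, the final slope is at least
$$\frac Jm\gamma^{2T+H}d\ge\frac d{32}\,2^{-4T/H}\ge\frac{\lambda_md}{128}.\tag{4}$$
If also $d\le H/m^2$, a single stage with $B=J$ is allowed, and the slope is at least $d/128$. In all cases the family has at most $3m^2H^2$ states.

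Now set
$$d=\frac H{64}\min\{\sqrt{m/N},1/m\}$$
and smooth the family by Lemma 4.3. Take $M=\lfloor\sqrt{\bar S}\rfloor$ disjoint copies. They use at most $\bar S$ states, and $M\ge16$ and $\log M\ge\frac13\log\bar S$.

Under hypothesis $j\in[M]$, copy $j$ has $\omega=2/3$ and the others have $\omega=1/3$. Let $\mathbb P_j$ be the law of the data, and let $\mathbb P_0$ be the law when every copy has $\omega=1/3$. Then
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac{nI_0}{9}\le\frac{\log\bar S}{36}\le\frac{\log M}{4}.$$
By Fano's inequality [13], any rule for identifying $j$ has average error probability at least
$$1-\frac{\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\log2}{\log M}\ge\frac12.$$

For small $\rho$, (4) shows that the targets are pairwise more than $\lambda_md/400$ apart in $\bar W_0$. Applying the last display to the rule that picks the nearest target proves the main bound. If $N\ge m^5$, then $d\le H/m^2$, so one stage suffices and $\lambda_m$ disappears. In $\bar W_\infty$, the atoms $\theta(z,1)$ alone separate the targets by $d/4$. ∎

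### 4.2 Analysis of the Upper Bounds

We return to the original coordinates. Let $\hat F_s$ be the distribution function of $(\widehat{\mathcal T}\eta_m)(s)$. The next lemma shows that a horizontal error is multiplied by $H$, while an error of $r$ ranks is paid only once.

**Lemma 4.4.** Let $0\le r<m$ be an integer, $\epsilon>0$ and $0\le b<1/2$. Suppose that for all $s$,
$$\hat F_s(\theta(s,i+r)+\epsilon)\ge\tau_i^b+\frac rm\quad(i\le m-r),\qquad \hat F_s(\theta(s,i-r)-\epsilon)<\tau_i^b-\frac rm\quad(i>r).$$
With the conventions $\theta(s,j)=0$ for $j<1$ and $\theta(s,j)=H$ for $j>m$, we have
$$\theta(s,i-r)-H\epsilon\le\hat\theta(s,i)\le\theta(s,i+r)+H\epsilon$$
for all $s$ and $i$. Consequently, $\bar W_1(\hat\eta^b,\eta_m)\le H(\epsilon+2r/m)$.

**Lemma 4.5.** Fix $0<\epsilon\le1$ and put $\beta_j=c(\epsilon t_j/2-3\alpha^3/\epsilon)$. Under Assumption 1, with probability at least $1-\delta$, all $s$ and $j$ satisfy
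$$\hat F_s(\theta(s,j)+\epsilon)\ge\tau_j+\beta_j,\qquad\hat F_s(\theta(s,j)-\epsilon)\le\tau_j-\beta_j.$$

**Proof of Theorem 3.2.** On the event of Lemma 4.5, the symmetry $i\mapsto m+1-i$ shows that both hypotheses of Lemma 4.4 follow from
$$\beta_{i+r}>b(1-2\tau_i)\qquad(1\le i\le m-r).\tag{5}$$

For parts 2 and 3, take $r=0$ and $\epsilon=11\sqrt{m\alpha^3}$. If $\epsilon>1$, the claims are trivial. Otherwise $t_j\ge1/(4m)$ gives
$$\beta_j\ge\Big(\frac{11}8-\frac3{11}\Big)c\sqrt{\alpha^3/m}>c\sqrt{\alpha^3/m}.$$
The right side is positive, and it is at least $c\alpha^2$ when $m\le1/\alpha$. So (5) holds in both cases.

For part 1, we may assume $\alpha\le1/40$, since the claim is otherwise trivial. By part 2 we may also assume $m>1/\alpha$. Take $\epsilon=6\alpha$ and $r=\lfloor4\alpha m\rfloor+1$. Then
$$4\alpha<r/m\le5\alpha\le1/8,\qquad\beta_j=3c\alpha t_j-b/2.$$
Let $j=i+r$. If $\tau_j\le7/8$, then $t_j\ge r/(8m)>\alpha/2$, so $\beta_j>b$. If $\tau_j>7/8$, then $\tau_i>3/4$, so $b(1-2\tau_i)<-b/2<\beta_j$. This second case is where trimming is used. Hence (5) holds, and Lemma 4.4 gives $\bar W_1\le16H\alpha$.

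For part 4, projection changes a distribution function by at most $1/(2m)$. It therefore moves a law on $[0,H]$ by at most $H/(2m)$ in $W_1$. The $\bar W_1$ contraction gives
$$(1-\gamma)\bar W_1(\hat\eta^0,\eta_m)\le\frac Hm+H\max_sX_s,\qquad X_s=\frac1H\int_0^H|\hat F_s-F_s|.$$
Each $\hat F_s(x)$ is an average of $n$ independent $[0,1]$-valued variables with mean $F_s(x)$. Hoeffding's lemma and Jensen's inequality give $\mathbb Ee^{yX_s}\le2e^{y^2/(8n)}$ for $y>0$. Thus $\mathbb P(X_s>x)\le2e^{-2nx^2}$, and a union bound over $s$ finishes the proof. ∎

### 4.3 Analysis of the Minimax Rates

**Proof of Corollary 3.1.** Take $\delta=1/4$, so that $L\le2\log\bar S$ whenever $\bar S\ge(2mH)^4$. Part (a) follows from Theorem 3.1 and part 3 of Theorem 3.2.

For the lower bound in (b), apply Theorem 3.1 with $m=\lceil N^{1/3}\rceil\le n$. For the upper bound, use part 1 of Theorem 3.2 when $m\le n$. When $m>n$, part 4 gives an error of order $H^2\sqrt{\log\bar S/n}\le HN^{-1/2}\le HN^{-1/3}$.

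The upper bound in (c) follows from parts 3 and 4. Theorem 3.1 gives the lower bound when $m<32\sqrt{n'}$. For larger $m$, it remains to prove $\mathcal E_0\gtrsim n'^{-1/2}$.

Put $r=\lfloor m/(32\sqrt{n'})\rfloor\ge1$, $d=H/(64m)$ and $E=\lfloor m/2\rfloor$. Use the anchors of Appendix A to build a state whose $K$ jumps at $0,d,\dots,Ed$. The first jump is $\lfloor m/4\rfloor$, the interior jumps are $1$, and the last jump takes the remainder. Under the alternative, move $r$ units from the first jump to the last. Label these two skeletons $\omega=1/3$ and $\omega=2/3$.

Both functions $K$ are integer valued and jump by at least $1$ at each grid point. As in (7) below, with $\zeta_i=1/2$, the state is $4c$-regular. The means differ by $rEd/m\gtrsim H/\sqrt{n'}$. The $\chi^2$ divergence of the alternative transition law from the original is at most $9r^2/m^2\le\log\bar S/(36n)$. Smoothing and Fano's inequality now apply exactly as in Section 4.1. ∎

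### 4.4 Analysis of Worst-Case Efficiency

Draw one independent sample $(R_{s,a},S'_{s,a})$ for every pair and put
$$Y(s,i)=\sum_a\pi(a\mid s)\,F_{\eta_m(S'_{s,a})}\Big(\frac{\theta(s,i)-R_{s,a}}{\gamma}\Big).$$
The fixed point solves $\mathbb EY(s,i)=\tau_i$. The Jacobian of this system in $\theta$ is $G=D(I-\gamma Q)$, where $D$ is diagonal with entries $F_s'(\theta(s,i))$ and $Q$ is a stochastic matrix. The formula of [6] reads
$$\sigma_m^2(s_0)=\operatorname{Var}(\varphi^\top G^{-1}Y),\qquad\varphi(s,i)=\mathbf 1\{s=s_0\}/m.$$

**Proof of Theorem 3.3.** The row vector $\varphi^\top(I-\gamma Q)^{-1}$ is nonnegative and sums to $H$. Also $\operatorname{Var}Y(s,i)\le t_i$ and $F_s'(\theta(s,i))\ge ct_i$. Minkowski's inequality gives
$$\sigma_m(s_0)\le H\max_i\frac{1}{c\sqrt{t_i}}\le\frac{2H\sqrt m}c.$$

For the lower bound, take the family of Section 4.1 with $d=H/(64m^2)$, whose output slope is at least $d/128$, and smooth it. Let $\psi(\omega)$ be the mean at the output state $s_0$. The fixed point system is continuously differentiable in $(\theta,\omega)$, and $G$ is invertible. The local solution given by the implicit function theorem has positive target densities, so it is the quantile fixed point. Thus $\psi$ is differentiable, with
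$$\psi'(\omega)=-\operatorname{Cov}(\varphi^\top G^{-1}Y,\ \xi_\omega),$$
where $\xi_\omega$ is the score of $P_\omega$. By Lemma 4.1, $\mathbb E\xi_\omega^2\le I_0$.

Apply the mean value theorem on the fixed neighborhood of $1/2$ where Assumption 2 holds. For small $\rho$, it gives a point with $\psi'(\omega)\ge d/256$. At this point, the Cauchy–Schwarz inequality yields
$$\sigma_m^2(s_0)\ge\frac{(d/256)^2}{I_0}\gtrsim\frac{mH^2}{c^2}.$$

The bound on $\sigma^2$ is the usual total-variance argument [1]. Write $V=V^\pi$, and let $\mu$ be row $s_0$ of $(I-\gamma P^\pi)^{-1}$. Then $\sigma^2(s_0)=\sum_s\mu(s)^2\upsilon(s)$, where
$$\upsilon(s)=\sum_a\pi(a\mid s)^2\operatorname{Var}\big(R_{s,a}+\gamma V(S'_{s,a})\big)\le2H+\gamma(P^\pi V^2)(s)-V(s)^2.$$
Hence $\sum_s\mu(s)\upsilon(s)\le2H^2$. Since $\mu\le H$, we obtain $\sigma^2(s_0)\le2H^3$. ∎

## 5 Conclusions

We have determined how far the finite-sample guarantee of [6] can be improved under the margin condition on which it rests. For errors below about $H/m$, its dependence on the resolution, the horizon and the margin is optimal, even for the mean. A resolution-free guarantee exists, but its optimal rate is cube-root. In this minimax sense, the quantile fixed point is harder to learn than the return distribution that it approximates.

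Our lower bounds use reward densities that are sharply peaked and depend on $m$. They do not cover classes with a common bound on the densities, or with the same margin at all resolutions simultaneously. Three further questions remain open: the exact horizon dependence at a given $m>N^{1/3}$, the necessity of the factor $\lambda_m$, and whether the untrimmed estimator also attains $HN^{-1/3}$.

## A Omitted Proofs of the Lower Bound

We use centered coordinates and measure mass on the scale of $K_s$, so each Bellman target has total mass $m$. Note that $v_i\le\min\{i-\frac12,\,m-i+\frac12,\,m/4\}$. Since $4cH\le1/4$, inequality (2) with $\kappa=4c$ holds whenever its left side is at least $v_i/4$. In particular, it holds whenever $K_s(\theta+u)\in\{0,m\}$.

We attach two kinds of successor to an action with reward $0$. Unless specified otherwise, both actions at a state behave identically.

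*Anchors.* For $|x|\le H/8$, the anchor at $x$ is an absorbing state with constant reward $x/(\gamma H)$. Moving to it with probability $q$ puts mass $mq$ at $x$. An anchor is $4c$-regular, because its own $K$ takes only the values $0$ and $m$.

*Copies.* Let $\ell\ge2$ and $|x|\le(\ell-1)\gamma^\ell/4$. A copy of $s$ with length $\ell$ and shift $x$ is a deterministic path of $\ell-1$ new states leading to $s$, each with reward $x/(\gamma+\dots+\gamma^{\ell-1})$. Entering it with probability $q$ puts mass $q$ at each point $x+\gamma^\ell\theta(s,i)$.

If $s$ is $4c$-regular, then the states on the path are $2c$-regular. Indeed, their functions $K$ are translated and horizontally contracted versions of $k_s$. They are integer valued, so (J) holds with $\zeta=1/2$. Moreover, (1) and $|\lfloor y\rfloor+\frac12|\ge|y|/2$ give
$$|k_s-(i-\tfrac12)|\ge\tfrac12|K_s-(i-\tfrac12)|,$$
and horizontal contraction can only increase the left side of (2).

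### A.1 Proof of Lemma 4.1

Put $h=\lfloor H\rfloor$, $e_\ell=(1-\gamma^\ell)d$ and $w=12cd/H$. Then $2\le h\le H\le2h$ and $2hwm\le1/32$.

At $z$, the policy selects action 1 with probability $w$. This action has reward uniform on $[0,e_1]$ and returns to $z$. Action 0 has reward $0$ and the following successors. The listed probabilities include the factor $\pi(0\mid z)=1-w$.

| Successor | Probability |
|---|---|
| Copy of $z$ with length $\ell$ and shift $0$, for each $2\le\ell\le h$ | $w$ |
| Copy of $z$ with length $\ell$ and shift $e_\ell$, for each $2\le\ell\le h$ | $w$ |
| Anchor at $0$ | $[\frac12-(h-1+\omega)w]/m$ |
| Anchor at $d$ | $[\frac14+\omega w]/m$ |
| Anchor at $Jd$ | the remainder |

The remainder is positive and independent of $\omega$. The copies are admissible because $e_\ell\le\ell d/H\le\ell/64$ and $\gamma^\ell\ge1/4$.

By uniqueness of the fixed point, it suffices to substitute the claimed atoms and check that they are reproduced. The images of the first atom $\omega d$ are:

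- a uniform mass $w$ on $[\omega d-\omega e_1,\ \omega d+(1-\omega)e_1]$;
- point masses $w$ at $\omega d-\omega e_\ell$ and $\omega d+(1-\omega)e_\ell$, for $2\le\ell\le h$.

All images of the other atoms lie in $[2d,Jd)$. Therefore
$$K_z(\omega d)=\big[\tfrac12-(h-1+\omega)w\big]+(h-1)w+\omega w=\tfrac12.$$
So the first quantile is $\omega d$, and it is of type (U) with $\zeta=e_1/3$.

Also $K_z(Jd-)\le3/4+2hwm<1$ and $K_z(Jd)=m$. So for $i\ge2$, the $i$th quantile is $Jd$ and is of type (J). It satisfies (2) because $i-3/2\ge v_i/4$.

It remains to check (2) for $i=1$. If $u<-d$, then $K_z(\omega d+u)=0$. If $u>d$, the anchor at $d$ contributes at least $1/4$. For $0<|u|\le d$, put $y=|u|H/d\le2h$. Since $e_1=d/H$ and $e_\ell\le\ell d/H$,
$$|K_z(\omega d+u)-\tfrac12|\ge w\big(\min\{y,\tfrac13\}+\#\{2\le\ell\le h:\ell\le y\}\big)\ge\frac{wy}6=2c|u|.$$
The second inequality uses the first term when $y<2$ and the second term when $y\ge2$. As $v_1\le1/2$, the state $z$ is $4c$-regular. The number of states is $4+h(h-1)\le2H^2$.

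Finally, $P_\omega=P(\cdot\mid z,0)$ varies only at the first two anchors, whose masses are at least $15/32$ and $1/4$. Hence
$$\chi^2(P_\omega\|P_{\omega'})\le\frac{(\omega-\omega')^2w^2}{m(1-w)}\Big(\frac{32}{15}+4\Big)\le\frac{7w^2}{m}(\omega-\omega')^2\le I_0(\omega-\omega')^2.\qquad∎$$

### A.2 Proof of Lemma 4.2

Let $s$ be the given state and $f$ its function in (3). Put $d'=\gamma^\ell d$, $A'=AB$ and $E=J+A'-1\le m/2-1$. For a sequence $g$, write $\Delta g(j)=g(j)-g(j-1)$.

The new state has reward $0$. For each $q=0,\dots,B-1$, it enters with probability $1/(2B)$ a copy of $s$ with length $\ell$ and shift $qAd'$. The choice of $\ell$ makes these copies admissible. Their contribution to $K(x)$ is
$$g(\lfloor x/d'\rfloor)-\frac1{2B}\mathbf 1\Big\{x\in\bigcup_{j=0}^{A'-1}[jd',(j+\omega)d')\Big\},\qquad g(j)=\frac1{2B}\sum_{q=0}^{B-1}f(j-qA).$$
Here $g(-1)=0$, $g(E)=m/2$, and $\Delta g(j)\le1/2$ for $j<J$.

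We use the remaining probability $1/2$ to center each moving jump on a rounding threshold. Define $f'=0$ on $j<0$, $f'=m$ on $j\ge E$, and
$$\Delta f'(j)=\lfloor\Delta g(j)\rfloor+1\qquad(0\le j<E).$$
Then $f'(j)=j+1$ for $0\le j<J$. Since $f'(E-1)\le g(E-1)+E$, we also have $\Delta f'(E)\ge\Delta g(E)+1$. Let
$$f^\star(j)=f'(j)-\Big(\frac12-\frac1{4B}\Big)\mathbf 1\{0\le j<A'\}.$$
The sequence $f^\star-g$ is nondecreasing from $0$ to $m/2$. At $j=0$ this uses $\Delta g(0)\le1/2$, and elsewhere it uses $\Delta f^\star\ge\Delta f'\ge\Delta g$.

For $0\le j\le E$, let the new state move to an anchor at $jd'$ with probability $\Delta(f^\star-g)(j)/m$. These probabilities are independent of $\omega$, and $Ed'\le H/128$. For $x\in[jd',(j+1)d')$ we obtain
$$K(x)=\begin{cases}j+\frac12-\frac1{4B},&0\le j<A',\ x<(j+\omega)d',\\[2pt] j+\frac12+\frac1{4B},&0\le j<A',\ x\ge(j+\omega)d',\\[2pt] f'(j),&\text{otherwise.}\end{cases}\tag{6}$$
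Rounding (6) gives the profile $(d',A')$ with function $f'$.

We now check regularity. Every value of $K$ is at distance at least $\zeta_i$ from $i-\frac12$, where $\zeta_i=1/(4B)$ for $i\le A'$ and $\zeta_i=1/2$ for $i>A'$. This gives (J). By (6), $K=0$ on $x<0$, and $K(x+d')\ge\min\{K(x)+1,m\}$ for $x\ge0$. So at the $i$th atom $\theta$, for $u\ne0$, either $K(\theta+u)\in\{0,m\}$ or
$$|K(\theta+u)-(i-\tfrac12)|\ge\zeta_i+\lceil|u|/d'\rceil-1\ge\zeta_i|u|/d'.\tag{7}$$
For $i\le A'$, the hypothesis $16cdAB^2\le1$ gives $\zeta_i/d'\ge4cA'\ge4cv_i$. For $i>A'$, we have $\zeta_i/d'\ge cm\ge4cv_i$. Hence the new state is $4c$-regular.

Since $\ell-1\le H$, the number of added states is at most $1+B(\ell-1)+(E+1)\le mH$. ∎

**Remark A.1.** If $d\le1/(2m)$, all shifts and anchor positions above lie in $[0,1/4]$, and a stage can be realized by one state with $\ell=1$. The policy chooses each action with probability $1/2$. One action draws a shift as its reward and moves to $s$. The other draws an anchor position as its reward and moves to the anchor at $0$. Formula (6) is unchanged.

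For fixed $\gamma$ and $c$, take $m=\lceil n^{1/3}\rceil$ and let $d$ be a small multiple of $1/m$. Then $nI_0\le1$, and Fano's inequality with 16 copies gives an error of order at least $\lambda_mn^{-1/3}$ on $O(\log\log n)$ states.

### A.3 Proof of Lemma 4.3

Let $Z$ have the Cauchy density $\phi_\rho(x)=\rho/[\pi(\rho^2+x^2)]$. Replace each reward law $\nu$, which is supported in $[-1/4,5/16]$, by the density on $[-1/2,1/2]$ given by
$$p(x)\propto\min\{1,\,8(\tfrac12-|x|)\}\,(\phi_\rho*\nu)(x).$$
This density has the properties required in Assumption 2. It dominates $\phi_\rho*\nu$ on $[-3/8,3/8]$ and is within $O(\rho)$ of it in total variation. All estimates below are for $\rho\to0$ with the family fixed, and are uniform in $\omega$.

*Location of the atoms.* Let $\tilde K_s$ be the counting function obtained by applying the smoothed Bellman operator to the skeleton's fixed point. Then
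$$\tilde K_s(x)=\mathbb EK_s(x-Z)+O(\rho).$$
Put $u_1=\rho^{3/4}$ and $\theta=\theta(s,i)$. We claim that
$$\tilde K_s(\theta-u_1)<i-\tfrac12<\tilde K_s(\theta+u_1).$$
For type (J), this follows from $\mathbb P(|Z|\ge u_1)=O(\rho^{1/4})$.

For type (U) and $x=\theta\pm u_1$, we have $|K_s(x-y)-K_s(x)|=O(\min\{|y|,1\})$. Hence $\tilde K_s(x)=K_s(x)+O(\rho\log(1/\rho))$. This error is negligible compared with $|K_s(x)-(i-\frac12)|\ge2cv_iu_1$, which proves the claim.

One smoothed update thus moves every atom by at most $u_1$. By contraction, the smoothed fixed point satisfies $\|\theta^\rho-\theta\|_\infty\le Hu_1$.

*Margin for small $u$.* Let $K_s^\rho$ be the target counting function at the smoothed fixed point, and write $\theta^\rho=\theta^\rho(s,i)$. Set $u_0=\rho^{2/3}$ for type (J) and $u_0=\zeta/2$ for type (U).

For type (J), the skeleton's target has mass at least $2\zeta$ at $\theta$. Since $2Hu_1\le u_0$ for small $\rho$, the derivative of $K_s^\rho$ on $[\theta^\rho-u_0,\theta^\rho+u_0]$ is at least $2\zeta\phi_\rho(2u_0)$. This tends to infinity like $\rho^{-1/3}$.

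For type (U), the uniform component has density at least $2cv_i$, by (2). The derivative on the same interval is therefore at least $2cv_i\,\mathbb P(|Z|\le\zeta/4)$. In both cases the derivative exceeds $cv_i$ for small $\rho$, which gives the margin for $|u|\le u_0$.

*Margin for large $u$.* For $u_0<u\le H$ and small $\rho$,
$$K_s^\rho(\theta^\rho+u)\ge\tilde K_s(\theta+u-2Hu_1)\ge K_s(\theta+\tfrac34u)-m\,\mathbb P(|Z|>u_0/8)-O(\rho).$$
Let $y=K_s(\theta+\frac34u)-(i-\frac12)$. By (2), $y\ge\frac32cv_iu$. Also $y\ge\zeta$ for type (J) and $y\ge\frac34cv_i\zeta$ for type (U). The two error terms tend to zero, so their sum is eventually at most $y/3$. Hence
$$K_s^\rho(\theta^\rho+u)-(i-\tfrac12)\ge\tfrac23y\ge cv_iu.$$
The argument for $u<-u_0$ is symmetric. ∎

### A.4 Relation to the Assumptions of [6]

Assumptions 1 and 4 of [6], and their Assumption 2 at resolution $m$, are contained in our Assumption 2. Their Assumption 5 asks that each return quantile function have modulus of continuity $o(1/\log(1/t))$ and satisfy a Dini condition at both endpoints.

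Under our assumption, each reward interval of length $x$ has probability at least a constant times $x^2$. If the first $O(\log(1/x))$ rewards lie within $x/(2H)$ of $y/H$, then the return lies within $x$ of $y$. So for small $x$, every interval of length $2x$ in $[0,H]$ has return probability at least $\exp(-C'\log^2(1/x))$. The modulus of continuity is thus $O(\exp(-c'\sqrt{\log(1/t)}))$, where $C'$ and $c'$ depend on the model. Both requirements follow.

## B Omitted Proofs of the Upper Bounds

### B.1 Proof of Lemma 4.4

Let $k_s$ and $\hat k_s$ count the atoms of $\eta_m(s)$ and $\hat\eta^b(s)$ up to a given point. Let $\hat F^\star_s$ be the distribution function of $(\widehat{\mathcal T}\hat\eta^b)(s)$. Put
$$u=\max_{s,\ i\le m-r}\{\hat\theta(s,i)-\theta(s,i+r)\}.$$
If $k_s(y)=j>r$, then $\hat\theta(s,j-r)\le y+u$. Hence $\hat k_s(y+u)\ge k_s(y)-r$ for all $s$ and $y$. Averaging over the empirical transitions gives
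$$\hat F_s^\star(x+\gamma u)\ge\hat F_s(x)-r/m.$$
At $x=\theta(s,i+r)+\epsilon$, the right side is at least $\tau_i^b$. Therefore $\hat\theta(s,i)\le\theta(s,i+r)+\epsilon+\gamma u$. Maximizing over $s$ and $i$ yields $u\le H\epsilon$.

Similarly, put $u'=\max_{s,\,i>r}\{\theta(s,i-r)-\hat\theta(s,i)\}$. Then $\hat k_s(y-u')\le k_s(y)+r$, so
$$\hat F_s^\star(x-\gamma u')\le\hat F_s(x)+r/m.$$
At $x=\theta(s,i-r)-\epsilon$, the right side is less than $\tau_i^b$. This gives $u'\le\epsilon+\gamma u'$, so $u'\le H\epsilon$. The remaining indices are covered by $0\le\hat\theta\le H$.

Finally, the sum $\sum_{i=1}^m[\theta(s,i+r)-\theta(s,i-r)]$ telescopes and is at most $2rH$. Therefore
$$W_1(\hat\eta^b(s),\eta_m(s))=\frac1m\sum_{i=1}^m|\hat\theta(s,i)-\theta(s,i)|\le H\epsilon+\frac{2rH}m.\qquad∎$$

### B.2 Proof of Lemma 4.5

For fixed $x$, $\hat F_s(x)$ is the average of $n$ independent copies of
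$$\sum_a\pi(a\mid s)\,F_{\eta_m(S'_{s,a})}\Big(\frac{x-R_{s,a}}\gamma\Big)\in[0,1],$$
which has mean $F_s(x)$. Apply Bernstein's inequality at the $2|\mathcal S|m$ points $x=\theta(s,j)\pm\epsilon$. With probability at least $1-\delta$, at all of them,
$$|\hat F_s(x)-F_s(x)|\le\sqrt{\frac{2F_s(x)(1-F_s(x))L}{n}}+\frac Ln.$$

Let $y=|F_s(x)-\tau_j|$. Assumption 1 gives $y\ge c\epsilon t_j$. Since $c\epsilon\le1$, we have $F_s(x)(1-F_s(x))\le t_j+y\le2y/(c\epsilon)$. The deviation is therefore at most
$$2\sqrt{\frac{yL}{c\epsilon n}}+\frac Ln\le\frac y2+\frac{3L}{c\epsilon n}=\frac y2+\frac{3c\alpha^3}{\epsilon}.$$
Subtracting this from $y$ leaves at least $c\epsilon t_j/2-3c\alpha^3/\epsilon=\beta_j$. Since $F_s(\theta(s,j)-\epsilon)\le\tau_j\le F_s(\theta(s,j)+\epsilon)$, both inequalities follow. ∎
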